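\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\PX}{\mathsf{P}_{\X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diam}{\operatorname{diam}}

\title{Doubling the Central-Limit Exponent: Optimal Rates of Quasi-Fej\'er Algorithms for Strictly Feasible Problems over Noisy Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

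\begin{document}
\maketitle

\begin{abstract}
We consider agents that solve a stream of convex problems by alternating a local fixed-point step with a noisy consensus step of size $i^{-\alpha}$, $1/2<\alpha\le1$.
Algorithms of this type admit quasi-Fej\'er local steps, such as superiorized ones, but it is not known how fast they can converge.
We answer this question for strongly connected, directed, time-varying networks with deterministic mean weights and nondegenerate sub-exponential noise, when the common solution set has nonempty interior.
Fej\'er monotone steps cannot approach their limit with an exponent above the central-limit value $\alpha-1/2$.
For quasi-Fej\'er steps the optimal exponent is $2\alpha-1$, twice as large.
More precisely, a nonincreasing rate $\varphi(i)$ is attainable for the error averaged over dyadic time windows if and only if $\sum_i i^{-2\alpha}/\varphi(i)<\infty$.
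The lower bounds hold almost surely on every such problem.
The upper bounds come from a decentralized superiorization that needs no knowledge of the network or the solution set.
For $\alpha<1$, we also determine the optimal exponent for every polynomial bound on the quasi-Fej\'er slack.
The noise assumptions hold for over-the-air computation with independent Rayleigh fading.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study multiagent systems in which every agent observes its own sequence of convex cost functions, and all agents must agree on a point that minimizes all but finitely many of them.
Such problems arise in adaptive filtering and in distributed learning from streaming data \cite{Yamada,Cavalcante}.

A standard solver alternates a local step, often the adaptive projected subgradient method (APSM) \cite{Yamada}, with a consensus step whose size $\beta_i=i^{-\alpha}$ decays to suppress channel noise \cite{Cavalcante,ACYS}.
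Agrawal, Cavalcante and Sta\'nczak \cite{ACS} placed these solvers in one framework, which covers unbalanced networks and over-the-air computation (OTA-C).
Its local steps need only be \emph{quasi-Fej\'er} \cite{Combettes}: they may move away from the solutions by a summable amount, which we call the \emph{slack}.
The slack makes room for \emph{superiorization}.\footnote{Superiorization \cite{CDH,Censor} adds summable perturbations to a convergent iteration in order to favor some of its possible limits.}
Convergence rates are left open in \cite{ACS}.

Earlier work suggests that the slack should not improve the order of convergence.
For linear consensus with diminishing steps, the distance to the limit obeys a central limit theorem \cite{HM,RW}; see \cite{Survey} for a recent account of noisy consensus.
The noise still to come after time $i$ has size $(\sum_{j\ge i}\beta_j^2)^{1/2}\asymp i^{-(\alpha-1/2)}$, which is never below order $i^{-1/2}$.
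For noiseless projection methods, suitable summable perturbations are known to preserve linear rates \cite{BRZ}, and they have been used to accelerate computations \cite{BGK}.
We know of no result in which they improve the exponent imposed by channel noise, or of a bound on such an improvement.

In this paper, we determine the best rates in the framework of \cite{ACS}, under the network and noise conditions of Section~\ref{sec:system}.
First, Theorem~\ref{thm:lower} gives lower bounds for every quasi-Fej\'er rule on every problem with more than one solution.
The exponent is at most $\alpha-1/2$ without slack, and at most $2\alpha-1$ with any summable slack.
Second, Theorem~\ref{thm:upper} attains the larger exponent whenever the solution set has nonempty interior.
The agents pull their estimates towards a slowly refining grid, and they eventually lock onto the same grid point.
For $\alpha=1$, the error is $i^{-1}$ up to logarithmic factors.
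Third, Corollary~\ref{cor} turns the two theorems into an exact series test for window-averaged rates.
For $\alpha<1$ and slack $O(i^{-p})$, $p>1$, it identifies the optimal exponent as $\max\{2\alpha-p,\alpha-1/2\}$.
Throughout, the error is the distance from the estimates to their own limit.

Several tools are borrowed.
The lower bound is a one-sided, discrete relative of a fact about truncated variation: following a diffusion within distance $r$ requires a path length of order its quadratic variation divided by $r$ \cite{LM}.
The algorithm uses the overshooting steps of Polyak \cite{Polyak} and of Kolobov, Reich and Zalas \cite{KRZ}, and it breaks ties by coin flips, as in randomized agreement \cite{BenOr}.
The analysis uses time-varying weighted Lyapunov functions \cite{TN,ACS} and exponential drift bounds \cite{Hajek}.
It does not rely on the convergence theorems of \cite{ACS}.

\emph{Notation}:
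The Euclidean norm is $\norm{\cdot}$, the $m$th coordinate of $x$ is $x^{(m)}$, and $(t)_+:=\max\{t,0\}$.
The projection onto $\X$ is $\PX$, and $\operatorname{clip}_\zeta$ is the projection onto $[-\zeta,\zeta]^M$.
Omitting the agent index means stacking over agents, and $\diam x:=\max_{k,l}\norm{x_k-x_l}$.
Given a filtration $(\F_i)$, we write $\E_i:=\E[\,\cdot\mid\F_i]$.
The symbols $c,C$ denote positive deterministic constants that may change between lines.
In almost sure (a.s.) statements, the constants in $O(\cdot)$ and the thresholds in ``for large $i$'' may be random.

\section{Rates of quasi-Fej\'er distributed algorithms}

\subsection{System model and error measures}\label{sec:system}
Let $\X:=[0,1]^M$ and $\beta_i:=i^{-\alpha}$, with $1/2<\alpha\le1$.
From arbitrary deterministic initial values, each agent $k\in\{1,\dots,N\}$ computes, for $i\ge1$,
\begin{subequations}\label{eq:scheme}
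\begin{align}
\lambda_{k,i}&=\PX(\mathsf T_{k,i}(\psi_{k,i})),\label{eq:local}\\
\psi_{k,i+1}&=\textstyle\sum_l[D_i]_{kl}\,\lambda_{l,i}+\beta_ie_{k,i},\label{eq:cons}
\end{align}
\end{subequations}
where $D_i:=(1-\beta_i)I+\beta_iA_i$.
This is the scheme of \cite{ACS}, with mean weights $A_i$ and with fading and receiver noise collected in $e_i$.
The \emph{local rule} $(\mathsf T_{k,i})$ may use memory and randomization.
We require only that $\psi_i$ and $\lambda_i$ be $\F_i$-measurable and that $e_i$ be $\F_{i+1}$-measurable.

\begin{assumption}[Network]\label{as:net}
Each $A_i$ is deterministic and row-stochastic, and its directed graph is strongly connected.
For some $\epsilon>0$, all its diagonal entries and all its nonzero entries are at least $\epsilon$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
There are $K,\nu>0$ such that, a.s. for all $i$,
\[
\E_ie_i=0,\qquad \E_i\exp(\norm{e_i}/K)\le2,\qquad \E_ie_ie_i^T\succeq\nu I.
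\]
\end{assumption}

We divide time into the windows $\W_n:=\{2^n,\dots,2^{n+1}-1\}$, $n\ge0$.
The noise accumulated in $\W_n$ has order
\[
\sigma_n:=2^{(1/2-\alpha)n}.
\]
If all agents converge to a common point $\psi^\star$, the error and its window average are
\[
d_i:=\max_k\norm{\psi_{k,i}-\psi^\star},\qquad \bar d_n:=2^{-n}\sum_{i\in\W_n}d_i.
\]

\subsection{Quasi-Fej\'er slack and lower bounds}
\begin{definition}[Slack]\label{def:slack}
A local rule has \emph{slack} $(\varepsilon_i)$ at $y\in\X$ if, a.s., for all $k$ and all large $i$,
\begin{equation}\label{eq:slack}
\norm{\lambda_{k,i}-y}^2\le\norm{\psi_{k,i}-y}^2+\varepsilon_i .
\end{equation}
The numbers $\varepsilon_i\ge0$ may be random.
The rule is \emph{quasi-Fej\'er} at $y$ if it has an a.s. summable slack, and \emph{Fej\'er} at $y$ if it has zero slack.
\end{definition}

Inequality \eqref{eq:slack} is the form in which the analysis in \cite{ACS} uses quasi-Fej\'er monotonicity.
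The APSM is Fej\'er at every common solution, and its superiorized version (sAPSM) is quasi-Fej\'er there.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:net} and~\ref{as:noise} hold, and let the local rule be quasi-Fej\'er at two distinct points of $\X$.
The following hold a.s. on the event that all agents converge to a common point.

(i) \emph{(Summable slack)}: For some random $n_0$,
\begin{equation}\label{eq:series}
\sum_{n\ge n_0}\sigma_n^2/\bar d_n<\infty .
\end{equation}

(ii) \emph{(Polynomial slack)}: If the slack at both points is $O(i^{-p})$, with $1<p<\alpha+1/2$, then
\[
\liminf_{n\to\infty}\frac{\bar d_n}{2^{(p-2\alpha)n}}>0,\qquad
\limsup_{i\to\infty}\frac{d_i}{i^{\,p-2\alpha}\log i}>0 .
\]

(iii) \emph{(Small or zero slack)}: If the slack at both points is $O(i^{-\alpha-1/2})$, then
\[
\limsup_{i\to\infty}\frac{d_i}{i^{1/2-\alpha}\sqrt{\log\log i}}>0 .
\]
\end{theorem}
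\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
These bounds hold on each instance, however easy, and even for a rule that knows the states of all agents.
One point would not suffice.
The rule $\lambda_{k,i}=y$ is Fej\'er at $y$ and has $\bar d_n=O(2^{-\alpha n})$, which violates \eqref{eq:series}.
\end{remark}

\subsection{Attaining the bounds via anchored sAPSM}
At time $i$, agent $k$ receives a convex cost $\Theta_{k,i}:\R^M\to[0,\infty)$, which may be random and $\F_i$-measurable.
Put
\[
\Q^{(i)}:=\{x\in\X:\Theta_{k,i}(x)=0\text{ for all }k\}.
\]
As in \cite{Yamada,Cavalcante,ACS}, the task is to find a point of
\[
\tilde\Q:=\overline{\textstyle\bigcup_j\bigcap_{i\ge j}\Q^{(i)}} .
\]

\begin{assumption}[Strict feasibility]\label{as:ball}
There is a deterministic set $\Q^\star$ with nonempty interior such that, a.s., $\Q^\star\subset\Q^{(i)}$ for all $i$.
The agents need not know $\Q^\star$.
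\end{assumption}

The algorithm is parametrized by the amount $\eta_n>0$ of perturbation allowed per coordinate in window $n$.
We call $(\eta_n)$ an \emph{admissible budget} if it is summable and
\begin{equation}\label{eq:adm}
\eta_{n+1}/\eta_n\to\chi\in(2^{1/2-\alpha},1],\quad\text{with }\chi=1\text{ if }\alpha=1 .
\end{equation}
Set $\zeta_i:=2^{-n}\eta_n$ for $i\in\W_n$, and $H_n:=\sum_{j\ge n}\eta_j$.
The \emph{mesh} $h_n$ is the largest number in $\{1,1/2,1/4,\dots\}$ not exceeding $H_n/8$.
A \emph{phase} is a maximal run of windows with the same mesh.

\begin{definition}[Anchored sAPSM]\label{def:alg}
At the first time $i$ of a phase with mesh $h$, agent $k$ draws $\omega_k$ uniformly from $\{1/3,2/3\}$, independently of the other draws and of the past.
For the whole phase it keeps the \emph{anchor}
\begin{equation}\label{eq:anchor}
a_k:=h\,\big\lfloor\PX(\psi_{k,i})/h+\omega_k\mathbf 1\big\rfloor\in\X,
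\end{equation}
where rounding is coordinatewise.
At any time $i$, write $\psi=\psi_{k,i}$.
If $\Theta_{k,i}(\psi)=0$, the agent uses
\begin{equation}\label{eq:pull}
\mathsf T_{k,i}(\psi):=\psi+\operatorname{clip}_{\zeta_i}(a_k-\psi).
\end{equation}
Otherwise it records a \emph{violation}.
At its $j$th violation it uses
\begin{equation}\label{eq:kick}
\mathsf T_{k,i}(\psi):=\psi-\Big(\mu_{k,i}\frac{\Theta_{k,i}(\psi)}{\norm g}+\frac1j\Big)\frac g{\norm g},
\end{equation}
where $\mu_{k,i}\in(0,2)$ and $g\in\partial\Theta_{k,i}(\psi)$ are $\F_i$-measurable.\footnote{Here $g\neq0$, because $\psi$ does not minimize $\Theta_{k,i}$.}
\end{definition}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:net}--\ref{as:ball} hold, and let all agents run the anchored sAPSM with an admissible budget.
Then statements (i)--(iii) hold a.s.

(i) \emph{(Slack)}: Only finitely many violations occur, and the rule has slack $2M\zeta_i$ at every point of $\X$.

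(ii) \emph{(Locking)}: From some time on, all anchors equal one fixed point $\psi^\star\in\tilde\Q$, and $\psi_{k,i}\to\psi^\star$ for every $k$.

(iii) \emph{(Rate)}: The errors satisfy
\[
\bar d_n=O(\sigma_n^2/\eta_n),\qquad\max_{i\in\W_n}d_i=O(n\sigma_n^2/\eta_n).
\]

(iv) \emph{(No pull)}: If instead $\zeta_i\equiv0$ and $\alpha<1$, the rule is Fej\'er at every point of $\X$.
Almost surely, the agents converge to a common point of $\tilde\Q$, and $d_i=O(i^{1/2-\alpha}\log i)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
By (i), the anchored rule is the APSM plus perturbations $\zeta_iz_{k,i}$ with $\sup_i\norm{z_{k,i}}<\infty$ a.s.
It is therefore a superiorization in the sense of \cite[Def.~1]{ACYS}.
The bound on $z_{k,i}$ is random because of the finitely many overshoots $1/j$.
No bound on the subgradients and no regularity of the costs is needed, and nothing is transmitted beyond \eqref{eq:cons}.
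\end{remark}

\begin{remark}
The results are asymptotic.
Locking may take very long, and the agents are not told when it has happened.
Theorem~\ref{thm:lower} constrains the estimates of scheme \eqref{eq:scheme}.
It does not constrain auxiliary variables such as the anchors, or protocols that replace \eqref{eq:cons} by channel coding.
\end{remark}

\section{Over-the-air consensus}
We recall the OTA-C protocol of \cite{ACS} for $\X=[0,1]^M$, omitting the index $i$.
For each coordinate $m$, agent $k$ sends $B$ symbols of energy $P_k\lambda_k^{(m)}$ with random phases.
It also sends $B'$ pilots of energy $P_k$.
Receiver $r$ averages the received energies and subtracts its noise variance $N_r$, which gives $y_r^{(m)}$ from the data and $y_r'$ from the pilots.
With a gain $\gamma_r$, its next estimate is
\begin{equation}\label{eq:ota}
\lambda_r^{(m)}+\beta\gamma_r\big(y_r^{(m)}-y_r'\lambda_r^{(m)}\big).
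\end{equation}
Let $G_{rk}$ be $P_k$ times the variance of the channel from $k$ to $r$, with $G_{rr}=0$.

\begin{proposition}\label{prop:ota}
Let all fading coefficients and noise samples be circularly symmetric complex Gaussian and independent of each other, of the transmitted symbols, and of the past.
Let $G_{rk}$, $N_r$ and $\gamma_r$ be deterministic and uniformly bounded, with $N_r$ and $\gamma_r$ bounded away from zero.
Then \eqref{eq:ota} has the form \eqref{eq:cons}, where $A$ has unit row sums and $[A]_{rk}=\gamma_rG_{rk}$ for $k\ne r$, and Assumption~\ref{as:noise} holds.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ota}.
\end{proof}

Both theorems thus apply to this protocol whenever its mean weights satisfy Assumption~\ref{as:net}.

\section{Optimal rates and a learning application}
\begin{corollary}\label{cor}
Let Assumptions~\ref{as:net}--\ref{as:ball} hold.

(i) Let $\varphi$ be positive and nonincreasing. If
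\begin{equation}\label{eq:test}
\sum_i\beta_i^2/\varphi(i)<\infty,
\end{equation}
then an admissible budget depending only on $\alpha$ and $\varphi$ gives $\bar d_n=O(\varphi(2^n))$ a.s.
If \eqref{eq:test} fails, every rule that is quasi-Fej\'er on $\Q^\star$ converges at this rate with probability zero.

(ii) Consider the supremum of all $\gamma$ such that some rule in a given class achieves $d_i=O(i^{-\gamma})$ a.s.
For rules that are quasi-Fej\'er on $\Q^\star$, it equals $2\alpha-1$.
If $\alpha<1$, it equals $\alpha-1/2$ for Fej\'er rules, and
\[
\max\{2\alpha-p,\ \alpha-1/2\}
\]
for rules with slack $O(i^{-p})$ on $\Q^\star$, for every $p>1$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

For example, the averaged rate $i^{1-2\alpha}(\log i)^{1+s}$ is attainable for every $s>0$ and unattainable for $s=0$.
For $\alpha<1$, $1<p<\alpha+1/2$ and $\eta_n=2^{(1-p)n}$, both bounds in Theorem~\ref{thm:upper}(iii) match Theorem~\ref{thm:lower}(ii) up to constant factors, including the logarithm.

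In the learning task of \cite{ACS}, each measurement confines the parameter vector to a slab.
Suppose that the true parameter lies in $\X$, the features are bounded, and the measurement errors stay below the slab half-width by a fixed margin.\footnote{The Gaussian measurement errors simulated in \cite{ACS} do not satisfy this condition.}
Then Assumption~\ref{as:ball} holds.
For $\alpha=0.51$, the value used in the experiments of \cite{ACS}, the APSM settles with exponent at most $0.01$, and no superiorization exceeds $0.02$.
For $\alpha=1$, the APSM is still limited to $1/2$, while the anchored rule attains every exponent below $1$, however slowly the network mixes.

\section{Conclusion}
On strictly feasible problems over strongly connected noisy networks, a summable slack allows twice the central-limit exponent and no more.
A decentralized superiorization attains this bound, and the series \eqref{eq:test} decides which averaged rates are possible.
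Bounds on the locking time remain open, as do matching upper bounds for solution sets with empty interior.

\appendix
We first record the standard facts used in the proofs.

\begin{proposition}[Conditional Borel--Cantelli lemma \cite{HH}]\label{prop:BC}
Let $(\mathcal G_j)$ be a filtration and $E_j\in\mathcal G_{j+1}$.
Almost surely on $\{\sum_j\Pb(E_j\mid\mathcal G_j)=\infty\}$, infinitely many $E_j$ occur.
\end{proposition}

Assumption~\ref{as:noise} gives $\E_i\norm{e_i}^j\le2K^jj!$.
Expanding the exponential, each coordinate $e$ of $e_i$ satisfies
\begin{equation}\label{eq:mgf}
\E_i\exp(ue)\le\exp(4K^2u^2),\qquad|u|\le1/(2K).
\end{equation}
The Markov and Chebyshev inequalities and the Borel--Cantelli lemma give, a.s.,
\begin{equation}\label{eq:noise}
\norm{e_i}=O(\log i),\qquad\textstyle\sum_{i\in\W_n}\norm{e_i}^2=O(2^n).
\end{equation}
We put $b_n:=2^{-\alpha n}$ and $\tau_n:=2^nb_n\ge1$.
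Then $\sigma_n^2=\tau_nb_n$, and $b_n/2\le\beta_i\le b_n$ on $\W_n$.

The next lemma is known \cite{TN}, \cite[Lemma~1]{ACS}; we include a short proof.

\begin{lemma}\label{lem:pi}
There are $\delta>0$ and deterministic probability vectors $\pi_i$ with $\pi_{i+1}^TD_i=\pi_i^T$ and $\pi_{k,i}\ge\delta$ for all $k,i$.
\end{lemma}
\begin{proof}
Note that $[D_i]_{kk}\ge1-\beta_i+\epsilon\beta_i\ge\epsilon^{\beta_i}$.
Take a time interval on which the $\beta_i$ sum to a number in $[1,2)$.
Apply its matrices to a nonnegative vector that is at least $u$ on a nonempty proper set $\mathcal S$ of agents.
At each step, some agent outside $\mathcal S$ gives weight at least $\epsilon\beta_i$ to an agent in $\mathcal S$.
Hence one agent $k\notin\mathcal S$ does so at steps whose $\beta_i$ sum to at least $1/N$.
The final vector is then at least $\epsilon^3u/N$ on $\mathcal S\cup\{k\}$.

After $N-1$ such intervals, every entry of $D_{t-1}\cdots D_i$ is at least $\delta:=(\epsilon^3/N)^{N-1}$, and this persists for larger $t$.
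Let $\pi_i^T$ be the limit of $\mathbf 1^TD_{t-1}\cdots D_i/N$ along a subsequence of $t$ chosen diagonally for all $i$.
\end{proof}

For $y\in\X$, define $\hat\lambda_{k,i}:=\sum_l[D_i]_{kl}\lambda_{l,i}\in\X$ and
\begin{align*}
V_i(y)&:=\textstyle\sum_k\pi_{k,i}\norm{\psi_{k,i}-y}^2,\\
\xi_i(y)&:=2\textstyle\sum_k\pi_{k,i+1}\langle\hat\lambda_{k,i}-y,e_{k,i}\rangle .
\end{align*}
Expanding the squares and using convexity and Lemma~\ref{lem:pi}, we obtain
\begin{multline}\label{eq:V}
V_{i+1}(y)\le V_i(y)+\beta_i\xi_i(y)+\beta_i^2\norm{e_i}^2\\
+\textstyle\sum_k\pi_{k,i}\big(\norm{\lambda_{k,i}-y}^2-\norm{\psi_{k,i}-y}^2\big).
\end{multline}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The idea is that the noise often lowers $V_i(y)$, and only the slack can raise it back.

Let $2\rho_0$ be the distance between the two given points, and let $y$ be either of them.
Write $\xi_i(y)=\langle v_i,e_i\rangle$, where $v_i$ stacks the vectors $2\pi_{k,i+1}(\hat\lambda_{k,i}-y)$.
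Let $\tilde v_i:=v_i$ if $\norm{v_i}\ge\delta\rho_0$, and let $\tilde v_i$ be a fixed vector of norm $\delta\rho_0$ otherwise.
Then $\tilde\xi_i:=\langle\tilde v_i,e_i\rangle$ satisfies
\[
\E_i\tilde\xi_i=0,\qquad\E_i\tilde\xi_i^2\ge c,\qquad\E_i\tilde\xi_i^4\le C .
\]
Put $Z(s,t):=-\sum_{i=s}^{t-1}\beta_i\tilde\xi_i$.

Consider a block $\{s,\dots,s+L-1\}\subset\W_n$, and let $Z=Z(s,s+L)$.
We have $\E_sZ=0$ and $\E_sZ^2\ge cb_n^2L$, and Burkholder's inequality gives $\E_sZ^4\le Cb_n^4L^2$.
By H\"older's inequality,
\[
\E_s(Z)_+=\tfrac12\E_s|Z|\ge\frac{(\E_sZ^2)^{3/2}}{2(\E_sZ^4)^{1/2}}\ge cb_n\sqrt L .
\]
The Paley--Zygmund inequality now yields constants $c_1>0$ and $q\in(0,1/2]$ with
\begin{equation}\label{eq:fall}
\Pb\big(Z(s,s+L)\ge c_1b_n\sqrt L\mid\F_s\big)\ge q .
\end{equation}
We call the block \emph{falling} if this event occurs.
The almost sure statements about falling blocks below hold for both choices of $y$ at once.

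Suppose that all agents converge to $\psi^\star$.
By \eqref{eq:noise}, $\hat\lambda_{k,i}\to\psi^\star$ as well, so $\psi^\star\in\X$.
Choose the point $y$ with $\norm{\psi^\star-y}\ge\rho_0$.
For large $i$, we then have $\tilde\xi_i=\xi_i(y)$ and
\[
\big|V_i(y)-\norm{\psi^\star-y}^2\big|\le C_0d_i,\qquad C_0:=2\sqrt M+1 .
\]
Let $\varepsilon_i':=\varepsilon_i+\beta_i^2\norm{e_i}^2$, which is summable.
Summing \eqref{eq:V} gives, for all large $s<t$,
\begin{equation}\label{eq:key}
Z(s,t)\le C_0(d_s+d_t)+\textstyle\sum_{i=s}^{t-1}\varepsilon_i' .
\end{equation}
Put $\mathcal E_n:=\sum_{i\in\W_n}\varepsilon_i'$.
If $\varepsilon_i=O(i^{-p})$ with $p\le\alpha+1/2$, then also $\varepsilon'_i=O(i^{-p})$, by \eqref{eq:noise} and $p<2\alpha$.

\emph{Part (i).}
Let $L\le2^n/n^2$ be a power of two, $J:=2^n/L$, and $0\le o<L$.
The $J$ points $2^n+o+jL$, $0\le j<J$, lie in $\W_n$ and delimit $J-1$ blocks.
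By \eqref{eq:fall} and Azuma's inequality, fewer than $q(J-1)/2$ of them are falling with probability at most $\exp(-q^2(J-1)/8)$.
There are at most $2^{n+1}$ pairs $(L,o)$, and $J\ge n^2$.
Hence, a.s. for large $n$, every pair has at least $qJ/4$ falling blocks.

For each $L$, choose $o$ so that the errors at these $J$ points sum to at most $J\bar d_n$.
Sum \eqref{eq:key} over the falling blocks and divide by $J$.
With $c_2:=qc_1/4$, this gives
\begin{equation}\label{eq:scale}
c_2b_n\sqrt L\le2C_0\bar d_n+2^{-n}L\,\mathcal E_n .
\end{equation}
Now let $L\ge1$ be the least power of two with $c_2b_n\sqrt L\ge4C_0\bar d_n$.
If $L>2^n/n^2$, minimality gives $\bar d_n\ge c\sigma_n/n$.
Otherwise \eqref{eq:scale} gives $\mathcal E_n\ge c_2\tau_n/(2\sqrt L)$.
Since $\mathcal E_n\to0$ and $\tau_n\ge1$, this excludes $L=1$ for large $n$.
Minimality then gives $\sqrt L\le C\bar d_n/b_n$, and so $\mathcal E_n\ge c\sigma_n^2/\bar d_n$.
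In both cases,
\begin{equation}\label{eq:trade}
\sigma_n^2/\bar d_n\le C(\mathcal E_n+n\sigma_n).
\end{equation}
The right-hand side is summable, which proves (i).

\emph{Part (ii).}
Here $\mathcal E_n+n\sigma_n=O(2^{(1-p)n})$, so \eqref{eq:trade} gives the first claim.
For the second, fix an integer $\Lambda\ge1$ and set
\[
L_n:=\Big\lfloor\Big(\frac{c_12^{(p-\alpha)n}}{2\Lambda}\Big)^2\Big\rfloor,\qquad
R_n:=\Big\lfloor\frac{\kappa n}{\log_2(1/q)}\Big\rfloor,
\]
where $\kappa:=\alpha+1/2-p>0$.
For large $n$, the window $\W_n$ contains at least $2^{\kappa n}$ disjoint runs of $R_n$ consecutive blocks of length $L_n$.
Given its past, a run consists only of falling blocks with probability at least $q^{R_n}\ge2^{-\kappa n}$.
By Proposition~\ref{prop:BC}, infinitely many such runs occur a.s., for every $\Lambda$.

Take $\Lambda$ with $\varepsilon_i'\le\Lambda i^{-p}$ for large $i$.
The sum of $\varepsilon'_i$ over one block is then at most $c_1b_n\sqrt{L_n}/2$.
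At the endpoints $s,t$ of a falling run, \eqref{eq:key} gives
\[
C_0(d_s+d_t)\ge\tfrac12c_1R_nb_n\sqrt{L_n}\ge(c/\Lambda)\,n\,2^{(p-2\alpha)n}.
\]
Since $2^n\le s<t\le2^{n+1}$, the claim follows.

\emph{Part (iii).}
Use one run per window, with $R_n:=\lfloor\log n/\log(1/q)\rfloor$ blocks of length $L_n:=\lfloor2^n/R_n\rfloor$.
As $q^{R_n}\ge1/n$, infinitely many of these runs consist only of falling blocks, a.s.
For them, $Z(s,t)\ge c\sigma_n\sqrt{\log n}$, whereas $\mathcal E_n=O(\sigma_n)$.
Inequality \eqref{eq:key} completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\emph{Part (i).}
In step \eqref{eq:pull} we have $\norm{\lambda_{k,i}-\PX(\psi_{k,i})}\le\sqrt M\zeta_i$.
Since $\X$ has diameter $\sqrt M$, inequality \eqref{eq:slack} holds with $\varepsilon_i=2M\zeta_i$ for every $y\in\X$.
It remains to count the violations.

Let $\Q^\star$ contain the closed ball with center $y_0$ and radius $\rho>0$.
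Consider the $j$th violation of an agent, and put $u:=g/\norm g$ and $f:=\Theta_{k,i}(\psi)/\norm g$.
The subgradient inequality at $y_0+\rho u$ gives $\langle u,\psi-y_0\rangle\ge f+\rho$.
Step \eqref{eq:kick} has length $t=\mu_{k,i}f+1/j$.
If $j\ge1/\rho$, it follows that
\[
\norm{\lambda_{k,i}-y_0}^2-\norm{\psi-y_0}^2\le-t(2f+2\rho-t)\le-\rho/j .
\]
For $j<1/\rho$, the left-hand side is at most $M$.

Now sum \eqref{eq:V} with $y=y_0$.
The martingale $\sum_i\beta_i\xi_i(y_0)$ is bounded in $L^2$ and converges a.s.
The series $\sum_i\beta_i^2\norm{e_i}^2$ and $\sum_i\zeta_i$ also converge.
If some agent had infinitely many violations, the terms $-\delta\rho/j$ would drive $V_i(y_0)$ to $-\infty$, which is impossible.
This proves (i), and the argument also covers $\zeta_i\equiv0$.

For the remaining parts, set $r_n:=\sigma_n^2/\eta_n$ and $w_n:=24K^2nr_n$.
By \eqref{eq:adm}, $\sigma_n/\eta_n\to0$ geometrically, and $H_{n+1}/H_n\to\chi>0.7$.
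For large $n$ we also have $8h_n\le H_n<16h_n$.
Consequently,
\begin{equation}\label{eq:scales}
\begin{gathered}
w_n=o(\sigma_n/n),\qquad w_{n-1}+w_n+nb_n=o(\eta_n),\\
\eta_n<16h_n,\qquad r_{n-1}=O(r_n).
\end{gathered}
\end{equation}

The first lemma shows that the disagreement becomes small compared with the mesh.
Fix $i_0$, and let $\Cm_i$ be the event that no violation occurs at times $i_0,\dots,i-1$.
Note that $\Cm_{i+1}\in\F_i$.
By (i), the events $\Cm_\infty:=\bigcap_i\Cm_i$ cover almost all outcomes as $i_0$ varies.

\begin{lemma}\label{lem:dis}
For an admissible budget, $\E[(\diam\psi_{2^n})^2\,1_{\Cm_{2^n}}]=o(h_n^2)$.
For $\zeta_i\equiv0$ and $\alpha<1$, this expectation is $O(b_n)$.
\end{lemma}
\begin{proof}
Define the seminorm $S_i$ by
\[
S_i(x)^2:=\tfrac12\textstyle\sum_{k,l}\pi_{k,i}\pi_{l,i}\norm{x_k-x_l}^2 .
\]
It satisfies $S_i(x)\le\diam x\le CS_i(x)$.
The law of total variance gives
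\begin{multline*}
S_i(\lambda_i)^2-S_{i+1}(\hat\lambda_i)^2\\
=\tfrac12\textstyle\sum_{k,l,l'}\pi_{k,i+1}[D_i]_{kl}[D_i]_{kl'}\norm{\lambda_{l,i}-\lambda_{l',i}}^2 .
\end{multline*}
Keep the terms with $l=k$ or $l'=k$.
By strong connectivity, they sum to at least $(\delta\epsilon^2/N)\beta_i(\diam\lambda_i)^2$.
Thus $S_{i+1}(\hat\lambda_i)\le(1-c_3\beta_i)S_i(\lambda_i)$, where $c_3:=\delta\epsilon^2/(2N)$.

If no violation occurs at time $i$, nonexpansiveness of $\PX$ gives $S_i(\lambda_i)\le S_i(\psi_i)+\sqrt M\zeta_i$.
Let $s_i:=\E[S_i(\psi_i)^21_{\Cm_i}]$.
The noise is conditionally centered, so convexity of the square yields
\[
s_{i+1}\le(1-c_3\beta_i)s_i+C(\zeta_i^2/\beta_i+\beta_i^2),\qquad i\ge i_0 .
\]
Iterate over $\W_n$, using $\sum_i\beta_i\prod_{j>i}(1-c_3\beta_j)\le1/c_3$, to get
\begin{equation}\label{eq:s}
s_{2^{n+1}}\le e^{-c_3\tau_n/2}s_{2^n}+C(\eta_n^2/\tau_n^2+b_n).
\end{equation}
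If $\alpha<1$, then $\tau_n\to\infty$.
If $\alpha=1$, then $\tau_n=1$, $H_n/H_{n+1}\to1$ and $\eta_n/H_n\to0$.
In both cases $b_n\le\sigma_n^2=o(H_n^2)$.
After division by $H_{n+1}^2$, \eqref{eq:s} is therefore a recursion for $s_{2^n}/H_n^2$ whose multiplier has limit less than one and whose input tends to zero.
This proves the first claim.
The second follows from \eqref{eq:s} with $\eta_n=0$ and $\tau_n\to\infty$.
\end{proof}

The second lemma shows that a shared anchor attracts all agents at speed $\zeta_i/2$, whatever the network.

\begin{lemma}\label{lem:pull}
Almost surely, the following holds for all large $n$ and every coordinate $m$.
Suppose that no violation occurs in $\W_n$, and that the $m$th coordinates of all anchors in $\W_n$ equal $a$.
Put $\Delta_t:=\max_k|\psi_{k,t}^{(m)}-a|$.
Then, for $2^n\le t\le2^{n+1}$,
\begin{equation}\label{eq:capture}
\Delta_t\le\big(\Delta_{2^n}-\tfrac12(t-2^n)2^{-n}\eta_n\big)_++w_n .
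\end{equation}
\end{lemma}
\begin{proof}
Write $s:=2^n$, $\zeta:=2^{-n}\eta_n=b_n^2/r_n$ and $\theta:=1/(8K^2r_n)$.
Both $\theta b_n=\eta_n/(8K^2\tau_n)$ and $\theta\zeta$ tend to zero.
For large $n$, \eqref{eq:mgf} therefore bounds the conditional moment generating function of each noise coordinate at $\pm\theta\beta_i$ by $e^{\theta\zeta/2}\le2$.

Let $a$ be the anchor coordinate of agent $1$.
Let $\mathcal B_t\in\F_{t-1}$, $t>s$, be the event that all agents share it and that no violation occurs at times $s,\dots,t-1$.
Fix a sign, and put
\[
x_{k,i}:=\pm(\psi_{k,i}^{(m)}-a),\qquad Y_i:=\textstyle\sum_k\pi_{k,i}e^{\theta x_{k,i}} .
\]
On $\mathcal B_{i+1}$, step \eqref{eq:pull} and $a\in[0,1]$ give $\pm(\lambda_{k,i}^{(m)}-a)\le(x_{k,i}-\zeta)_+$.
By convexity and Lemma~\ref{lem:pi}, on this event,
\[
\E_iY_{i+1}\le e^{\theta\zeta/2}\textstyle\sum_k\pi_{k,i}e^{\theta(x_{k,i}-\zeta)_+}\le e^{-\theta\zeta/2}Y_i+2 .
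\]
With $u_t:=(\Delta_s-(t-s)\zeta/2)_+$, iteration gives
\[
\E_s[Y_t1_{\mathcal B_t}]\le e^{\theta u_t}+2^{n+1}\le2^{n+2}e^{\theta u_t}.
\]
Since $Y_t\ge\delta\max_ke^{\theta x_{k,t}}$ and $\theta w_n=3n$, Markov's inequality gives
\[
\Pb\big(\mathcal B_t,\ \max_kx_{k,t}>u_t+w_n\big)\le\delta^{-1}2^{n+2}e^{-3n}.
\]
The union bound over $t$, $m$ and the sign is $O(4^ne^{-3n})$, which is summable.
\end{proof}

\emph{Part (ii).}
Fix a coordinate $m$.
We first show that the $m$th coordinates of all anchors agree in infinitely many phases, a.s.
By Lemma~\ref{lem:dis}, on each event $\Cm_\infty$ the ratio $\diam\psi_{2^n}/h_n$ tends to zero a.s. along a subsequence of phase starts.
Hence, a.s., infinitely many phases start with $\diam\psi_{2^n}<h_n/3$.

The two values of $\omega_k$ produce the rounding thresholds $h(\mathbb Z+2/3)$ and $h(\mathbb Z+1/3)$.
Distinct thresholds are at least $h/3$ apart.
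At the start of such a phase, at least one value of $\omega_k$ therefore rounds the $m$th coordinates of all agents to the same number.
All agents draw that value with conditional probability $2^{-N}$.
Proposition~\ref{prop:BC} gives the claim.

Next we show that a sufficiently late agreement is permanent.
Take an agreeing phase after the last violation, late enough for Lemma~\ref{lem:pull} and the estimates below.
Let it have mesh $h$, anchor coordinate $a$, and windows $n,\dots,n'-1$.
Since $H_{n-1}\ge16h$, we have $H_n>11h$, while $H_{n'}<8h$.
Thus
\begin{equation}\label{eq:budget}
\eta_n+\dots+\eta_{n'-1}>3h .
\end{equation}
Rounding moves a coordinate by at most $2h/3$.
By \eqref{eq:noise} and \eqref{eq:scales}, each $\psi_{k,2^n}$ lies within $O(nb_n)=o(h)$ of $\X$.
Hence $\Delta_{2^n}\le h$.

Again by \eqref{eq:scales}, we may assume that $w_{j-1},w_j\le\eta_j/8$ for all $j\ge n$.
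As long as the anchor coordinate is $a$, \eqref{eq:capture} gives
\begin{equation}\label{eq:rec}
\Delta_{2^{j+1}}\le\max\{\Delta_{2^j}-3\eta_j/8,\ w_j\}.
\end{equation}
If the first term were the larger one throughout the phase, \eqref{eq:budget} would make $\Delta_{2^{n'}}$ negative.
So $\Delta_{2^{j+1}}\le w_j$ for some $j$ in the phase, and by \eqref{eq:rec} this bound passes to each following window with the same anchor.
In particular, $\Delta_{2^{n'}}\le w_{n'-1}<h_{n'}/3$.

The grids are nested, so $a\in h_{n'}\mathbb Z$.
Both values of $\omega_k$ in \eqref{eq:anchor} then return $a$ again.
By induction over phases, the anchor coordinate remains $a$ forever, and $\Delta_{2^{j+1}}\le w_j$ for all large $j$.
Applying this to every $m$ yields a common final anchor $\psi^\star$.
By \eqref{eq:capture},
\begin{equation}\label{eq:max}
\max_{i\in\W_n}d_i\le\sqrt M(w_{n-1}+w_n)=O(nr_n)\to0 .
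\end{equation}

To see that $\psi^\star\in\tilde\Q$, we use a convexity argument as in \cite{Yamada}.
For $t\in(0,1)$, the point $(1-t)\psi^\star+ty_0\in\X$ equals
\[
(1-t)\psi_{k,i}+t\Big(y_0+\frac{1-t}t(\psi^\star-\psi_{k,i})\Big).
\]
For large $i$, this is a convex combination of two zeros of $\Theta_{k,i}$, for every $k$.
Thus it belongs to $\Q^{(i)}$ for all large $i$.
Letting $t\to0$ proves (ii).

\emph{Part (iii).}
The bound on the largest error is \eqref{eq:max}.
For the average, put $\ell_i:=\max_k\norm{\lambda_{k,i}-\psi^\star}$.
For large $i$, every coordinate of $\lambda_{k,i}-\psi^\star$ is either zero or smaller in modulus, by at least $\zeta_i$, than that of $\psi_{k,i}-\psi^\star$.
Therefore
\[
\norm{\lambda_{k,i}-\psi^\star}^2\le\norm{\psi_{k,i}-\psi^\star}^2-2\zeta_i\norm{\lambda_{k,i}-\psi^\star}.
\]
Summing \eqref{eq:V} over $\W_n$ gives
\begin{multline}\label{eq:avg}
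2\delta\eta_n2^{-n}\textstyle\sum_{i\in\W_n}\ell_i\le V_{2^n}(\psi^\star)\\
+\textstyle\sum_{i\in\W_n}\beta_i^2\norm{e_i}^2+\sum_{i\in\W_n}\beta_i\xi_i(\psi^\star).
\end{multline}
The first two terms on the right are $O(\sigma_n^2)$, by \eqref{eq:max}, \eqref{eq:scales} and \eqref{eq:noise}.

For the third, let $a_{[n]}$ be the anchor of agent $1$ in $\W_n$, which is $\F_{2^n}$-measurable.
Set
\[
\xi_i':=\xi_i(a_{[n]})\,1\{\max_k\norm{\hat\lambda_{k,i}-a_{[n]}}\le\sigma_n/n\}.
\]
These are martingale differences, and $\sum_{i\in\W_n}\beta_i\xi_i'$ has variance at most $C\sigma_n^4/n^2$.
By Chebyshev's inequality and the Borel--Cantelli lemma, this sum is at most $\sigma_n^2$ for large $n$, a.s.
For large $n$ we also have $a_{[n]}=\psi^\star$ and $\max_k\norm{\hat\lambda_{k,i}-\psi^\star}\le\ell_i\le d_i=o(\sigma_n/n)$.
Hence $\xi_i'=\xi_i(\psi^\star)$ eventually.

It follows from \eqref{eq:avg} that $2^{-n}\sum_{i\in\W_n}\ell_i=O(r_n)$.
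Finally, $d_{i+1}\le\ell_i+\beta_i\norm{e_i}$.
With \eqref{eq:noise} and \eqref{eq:max}, we obtain $\bar d_n=O(r_n+b_n)$.
Since $r_n/b_n=\tau_n/\eta_n\to\infty$, this proves (iii).

\emph{Part (iv).}
After the last violation, $\lambda_{k,i}=\PX(\psi_{k,i})$, so the rule is Fej\'er.
Fix $i_0$, take $2^n>i_0$, and let $\bar y_n:=\PX(\psi_{1,2^n})$.
By \eqref{eq:V}, for a suitable $C$, the process
\[
V_i(\bar y_n)1_{\Cm_i}+C\textstyle\sum_{j\ge i}\beta_j^2,\qquad i\ge2^n,
\]
is a nonnegative supermartingale.
We have
\[
\norm{\psi_{k,2^n}-\bar y_n}\le\diam\psi_{2^n}+\beta_{2^n-1}\norm{e_{2^n-1}},
\]
so its initial mean is $O(b_n+\sigma_n^2)=O(\sigma_n^2)$ by Lemma~\ref{lem:dis}.
By the maximal inequality, it ever exceeds $n^2\sigma_n^2$ with probability $O(n^{-2})$.
Thus, a.s. on $\Cm_\infty$,
\[
\sup_{i\ge2^n}\max_k\norm{\psi_{k,i}-\bar y_n}=O(n\sigma_n).
\]
The estimates are therefore Cauchy sequences with a common limit, and $d_i=O(i^{1/2-\alpha}\log i)$.
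The limit lies in $\tilde\Q$ by the argument in part (ii).\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ota}}\label{app:ota}
Given $\F_i$, the received symbols are independent circularly symmetric Gaussian variables.
Their variance is $N_r+\sum_kG_{rk}\lambda_k^{(m)}$ for the data and $N_r+\sum_kG_{rk}$ for the pilots.
Hence $\E_iy_r^{(m)}=\sum_kG_{rk}\lambda_k^{(m)}$ and $\E_iy_r'=\sum_kG_{rk}$.
This gives \eqref{eq:cons}, with
\[
e_r^{(m)}=\gamma_r(y_r^{(m)}-\E_iy_r^{(m)})-\gamma_r\lambda_r^{(m)}(y_r'-\E_iy_r').
\]
Each term is a bounded multiple of a centered average of unit exponential variables, which gives the exponential moment bound.
The data terms are conditionally independent of each other and of the pilots, and each has variance at least $\gamma_r^2N_r^2/B$.
This gives the covariance bound.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
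By monotonicity, \eqref{eq:test} is equivalent to summability of $u_n:=\sigma_n^2/\varphi(2^n)$.
Since $\Q^\star$ has more than one point, the converse in (i) follows from \eqref{eq:series}.

If $(u_n)$ is summable, choose $L_j\ge1$ with $L_j\to\infty$ and $\sum_ju_jL_j<\infty$, and set
\[
\eta_n:=\textstyle\sum_ju_j\exp(-|n-j|/L_j)\ge u_n .
\]
This sequence is summable.
Fix $L$.
When $n$ increases by one, each term with $L_j>L$ changes by a factor between $e^{-1/L}$ and $e^{1/L}$.
The finitely many other terms are $O(e^{-n/L})$, and hence are negligible compared with any single term with $L_j>L$.
Thus $\eta_{n+1}/\eta_n\to1$, and the budget is admissible.
Theorem~\ref{thm:upper}(iii) gives $\bar d_n=O(\sigma_n^2/u_n)=O(\varphi(2^n))$.

The upper bounds on $\gamma$ in (ii) follow from Theorem~\ref{thm:lower}.
The budget $\eta_n=(n+1)^{-2}$ gives $d_i=O(i^{1-2\alpha}\log^3i)$.
For $\alpha<1$ and $1<p<\alpha+1/2$, the budget $\eta_n=2^{(1-p)n}$ is admissible, has slack $O(i^{-p})$, and gives $d_i=O(i^{\,p-2\alpha}\log i)$.
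For $\alpha<1$, Fej\'er rules and the case $p\ge\alpha+1/2$ are covered by Theorem~\ref{thm:upper}(iv).\hfill$\square$

\end{document}
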